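# Entropic Forces Erase the Modality: Platonic Embeddings in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on different modalities often share a representation. The entropic loss of stochastic gradient descent (SGD) accounts for this when the networks are linear, the modalities are linear images of one another, and the label noise is independent of the input. We remove all three restrictions for the embedding layer. For fully trainable ReLU networks with at least three hidden layers, we determine the infimum of the entropic loss at every learning rate and show that it does not depend on how the data are presented. We then prove that the excess entropy of any accurate network controls the squared distance of its embedding from one embedding fixed by the task. This gives a perfect Platonic Representation Hypothesis for minimizers of the entropic loss in wide nonlinear networks, on arbitrary measurable views, with square or cross-entropy loss. In contrastive learning with two untied encoders, the same mechanism selects a common embedding whose kernel is the pointwise mutual information. We also prove that this universality does not extend to the ReLU layers themselves.

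## 1 Introduction

The Platonic Representation Hypothesis (PRH) asserts that large models trained on different views of the same world approach a common geometry [1]. Accurate prediction cannot be the whole explanation. An embedding $e$ and its readout $U$ can be replaced by $Ge$ and $UG^{-1}$, which changes the geometry and leaves every prediction intact. Something must select $G$, and it must make the same selection in every modality.

Ziyin, Xu and Chuang [2] proposed that the selection is made by an entropic force, the implicit penalty that SGD places on the squared gradient. They proved that it aligns deep linear networks perfectly. A follow-up note [3] observes that this alignment breaks when the residual depends on the input. It leaves open whether nonlinear models can align perfectly, and whether overparameterization could be the mechanism. The obstacle is that the gradient of a weight matrix is proportional to its input, so the entropy depends on the modality.

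We show that a deep nonlinear encoder removes this dependence at the optimum. As a result, nonlinear networks align on tasks where linear networks do not.

**Contributions.**

1. We solve the entropic loss of deep ReLU networks of unrestricted width. Its infimum is the same for all views and all depths of at least three (Section 3).
2. We prove an inequality between entropy and misalignment, with constants independent of view, width and depth (Section 4).
3. We deduce our main result, the PRH across nonlinear modalities (Theorem 3). We extend it to finite learning rates, lossy views and contrastive learning, and identify the layers for which it fails (Section 5).

As in Refs. [2, 3], the results concern minimizers of the entropic loss, and we do not prove that SGD reaches them. All proofs are in the appendix.

## 2 Related Work

**Entropic Loss and Symmetry.** The gradient penalty comes from backward error analysis [4, 5]. Ref. [6] shows that gradient noise selects a point along each continuous symmetry. Refs. [2, 3], the closest earlier work, use this selection to prove the PRH for linear networks. Later exact solutions treat sharpness [7] and learning the identity map [8].

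**Alignment of Nonlinear Models.** Many models are identifiable up to an invertible linear map [9]. The PRH requires this map to be a scaled rotation. Ref. [10] proves a PRH for joint-embedding objectives whose minimizers are unique up to rotation. Ref. [11] relates contrastive models with unit-norm embeddings by an isometry. Selection rules have also been studied in linear autoencoders [12] and in networks with one hidden layer [13]. In our setting the loss keeps its full linear symmetry, and we derive uniqueness across modalities from the entropy.

**Minimal Gradients in ReLU Networks.** Wen, Li and Ma [14] bound the parameter gradient from below by Cauchy–Schwarz. They attain the bound with one neuron per sample, for finitely many inputs in convex position. Their optimal value depends on the input norms. Our Lemma 1 borrows their lower-bound argument and the idea of dedicated neurons, and it averages over shifted grids as in Ref. [15]. Ref. [16] connects flatness with sparse activations.

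## 3 Effective Energy of Deep ReLU Networks

A *task* is the joint law of a latent state $z$ and a label $y\in\mathbb R^K$. We allow two kinds.

- **Regression.** Here $\ell(f,y)=\frac12|f-y|^2$ and $\mathbb E|y|^2<\infty$. The eigenvalues of $\mathrm{Cov}(y\mid z)$ are bounded above and away from zero. Put $\mathcal Y=\mathbb R^K$ and $f_*=\mathbb E[y\mid z]$.
- **Classification.** Here $y$ is one-hot and $\ell$ is the softmax cross-entropy. The class probabilities given $z$ are bounded away from zero. Put $\mathcal Y=\mathbf 1^\perp$ and let $f_*(z)\in\mathcal Y$ be the centered log-probabilities.

We assume that $f_*$ is not almost surely zero. In both cases $\Sigma(z)=\mathrm{Cov}(y\mid z)$ is uniformly bounded and uniformly positive definite on $\mathcal Y$.

A *view* is a random vector $x\in\mathbb R^d$ such that $z$ is a measurable function of $x$, and $y$ is independent of $x$ given $z$. A view may contain nuisance variables. It need not be linear or continuous in $z$, and it need not have any moments.

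With $\sigma$ the ReLU, the network is

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l\le D),\qquad e=Wh_D\in\mathbb R^k,\qquad f=Ue .$$

All parameters $\theta$ are trainable. We call $x\mapsto e$ the *encoder* and $e$ the *embedding*. Gradients are computed by backpropagation, with any fixed $\sigma'(0)\in[0,1]$. At learning rate $\eta$ and batch size one, the entropic loss of Ref. [2] is

$$F_T=L+TS,\qquad L=\mathbb E\,\ell,\qquad S=\mathbb E|\nabla_\theta\ell|^2,\qquad T=\eta/4 .$$

Let $L_*$ be the risk of $f_*$ and let $\mathcal E=L-L_*$. Projecting the columns of $U$ onto $\mathcal Y$ changes neither $L$ nor $S$, so we take $f\in\mathcal Y$.

The residual is $r=\nabla_f\ell=\pi(f)-y$, where $\pi$ is the identity or the softmax. It satisfies

$$\mathbb E[rr^\top\mid x]=\Sigma_f:=\Sigma+(\pi(f)-\pi(f_*))(\pi(f)-\pi(f_*))^\top\succeq\Sigma. \tag{1}$$

Let $\Theta(x)=JJ^\top$, where $J$ is the Jacobian of $e(x)$ in the encoder parameters. Then

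$$|\nabla_\theta\ell|^2=|e|^2|r|^2+r^\top U\,\Theta(x)\,U^\top r. \tag{2}$$

The next lemma determines how small $\Theta$ can be. For $t>0$, write $\Gamma(e,t)=tI+ee^\top/t$.

**Lemma 1** (Cost of an Encoder).

1. *Every encoder satisfies $\Theta\succeq\Gamma(e,|h_D|^2)$ wherever $h_D\ne0$.*
2. *Let $D\ge3$. Let $g:\mathbb R^d\to\mathbb R^k$ have compact support and let $t:\mathbb R^d\to(0,\infty)$. Suppose $g$ and $\Gamma(g,t)$ are bounded and have modulus of continuity $\omega$. For each integer $m\ge1$, some encoder of depth $D$ and width at most $Cm^{d+6}$ satisfies, for all $x$,*
$$|e-g|\le\delta_m,\qquad\Theta\preceq\Gamma(g,t)+\delta_mI,\qquad\delta_m=\omega(\sqrt d/m)+C/m .$$
*Here $C$ depends only on $d$, $D$, the support of $g$, and the bounds on $g$ and $\Gamma(g,t)$.*

The cost of producing an embedding therefore depends on its value and not on the input that produced it. This allows the entropic loss to be minimized one latent state at a time. Let $F_T^*$ be the infimum of $F_T$ over all widths and parameters, with the view, $D$ and $k$ fixed.

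**Theorem 1** (Universal Free Energy). *For every view, $D\ge3$, $k\ge1$ and $T>0$,*

$$F_T^*=\inf_U\ \mathbb E_z\inf_{e\in\mathbb R^k,\ t>0}\Phi(U,e,t;z),$$

*where*

$$\Phi=\mathbb E\Big[\ell(Ue,y)+T\Big(|e|^2|r|^2+t|U^\top r|^2+\frac{(r\cdot Ue)^2}{t}\Big)\ \Big|\ z\Big],\qquad r=\pi(Ue)-y .$$

The right-hand side contains neither the view nor the depth. In physical terms the latent states behave like an ideal gas, coupled only through the common field $U$.

## 4 Emergence of a Platonic Embedding

Equal free energies do not by themselves imply equal representations. We now identify the selected embedding and show that leaving it costs entropy.

Let $\mathcal V$ be the range of $\mathbb E f_*f_*^\top$. Operators on $\mathcal V$ are extended by zero, and inverses are taken on $\mathcal V$. Put

$$\tau=\mathrm{Tr}\,\Sigma,\qquad a=\sqrt{f_*^\top\Sigma f_*},\qquad M=\mathbb E[\tau f_*f_*^\top].$$

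For positive definite $P$ on $\mathcal V$, define

$$\Psi(P)=\mathrm{Tr}(P^{-1}M)+2\,\mathbb E\Big[a\sqrt{\mathrm{Tr}(P\Sigma)}\Big].$$

This is the entropy in Theorem 1 when the prediction is exact and $UU^\top=P$.

**Lemma 2.** *The function $\Psi$ has a unique minimizer $P_*$.*

**Definition 1.** The *Platonic embedding* of the task is $e_*(z)=P_*^{-1/2}f_*(z)$. Its entropy is $S_*=\Psi(P_*)$.

Below, an isometry is a linear map $R$ with $R^\top R=I$.

**Theorem 2** (Entropy–Alignment Inequality). *There are $c,C>0$, depending only on the task, with the following property. Every network on any view, of any depth and width, with $S<\infty$ and $\mathcal E\le c$, admits an isometry $R:\mathcal V\to\mathbb R^k$ such that*

$$\mathbb E\big[\tau\,|e(x)-Re_*(z)|^2\big]\ \le\ S-S_*+C\sqrt{\mathcal E}.$$

No stationarity is assumed. The bound also covers spare embedding dimensions, so storing nuisance variables in them costs entropy.

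**Constant Noise.** If $\Sigma$ is constant, substituting $\tilde P=\Sigma^{1/2}P\Sigma^{1/2}$ in $\Psi$ gives

$$\Sigma^{1/2}P_*\Sigma^{1/2}\ \propto\ \big(\Sigma^{1/2}\,\mathbb E[f_*f_*^\top]\,\Sigma^{1/2}\big)^{1/2}.$$

For linear $f_*$, the embedding $e_*$ is then the representation found in Ref. [2], up to scale and rotation.

**Input-Dependent Noise.** Consider a linear network $f=UWx$ that fits $f_*$, with $U$ invertible and $P=UU^\top$. Its entropy is $\mathrm{Tr}(P^{-1}M)+\mathrm{Tr}(P\,\mathbb E[|x|^2\Sigma])$. When $\Sigma$ varies, the factor $|x|^2$ generally makes the optimal geometry depend on the view. This factor is absent from $\Psi$.

## 5 Implications

The infimum $F_T^*$ need not be attained, so we use the following notion.

**Definition 2.** A network is *$\xi$-optimal* if $F_T\le F_T^*+T\xi$.

Fix $T,\xi>0$. Every global minimizer at sufficiently large width is $\xi$-optimal, because a smaller network can be padded with inactive neurons. This remains true with a sufficiently small weight decay.

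### 5.1 Universal Embeddings across Modalities

Throughout this subsection, $D\ge3$ and $k\ge\dim\mathcal V$.

**Theorem 3** (Nonlinear Platonic Representation Hypothesis). *There are $c,C>0$, depending only on the task, such that whenever $T+\xi\le c$, every $\xi$-optimal network on every view satisfies*

$$\mathbb E|e(x)-Re_*(z)|^2\le C(T+\xi)$$

*for some isometry $R$. In particular, let $A$ and $B$ be two such networks, each with its own view, depth, widths and embedding dimension. Then*

$$\mathbb E\big|e_A(x_A)-R_AR_B^\top e_B(x_B)\big|^2\le4C(T+\xi).$$

The embeddings thus become perfectly aligned as the width grows and the learning rate decreases, and their scales agree as well. The theorem also holds for minibatches $\mathcal B$ of independent samples, with $T=\eta/(4|\mathcal B|)$.

**Theorem 4** (Finite Temperature, Finite Width and Lossy Views). *In each case below, the bound holds for some isometry $R$.*

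1. *Suppose $\mathcal V=\mathcal Y$ and $|f_*|$ is bounded above and away from zero. For each small $T>0$ there is an embedding $e_T(z)$, determined by the task and $T$, such that every $\xi$-optimal network with small $\xi$ satisfies*
$$\mathbb E|e-Re_T|^2\le C\xi .$$
2. *Suppose $x$ is bounded and $f_*,\Sigma$ are Lipschitz functions of $x$. For large $n$, put $T=n^{-1/(d+6)}$. Every network of width $n$ whose entropic loss is within $T^2$ of the infimum at that width satisfies*
$$\mathbb E|e-Re_*|^2\le Cn^{-1/(d+6)} .$$
3. *Consider classification with $\mathcal V=\mathcal Y$. Let $y$ be independent of $x$ given $z$, where $x$ need not determine $z$. Let $\iota=I(y;z)-I(y;x)$ be the information lost. For small $T+\xi+\iota$, every $\xi$-optimal network on $x$ satisfies*
$$\mathbb E|e-Re_*|^2\le C(T+\xi+\iota).$$

*The constants depend only on the task, except that in part 2 they may also depend on the view and the depth.*

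Part 1 shows that perfect alignment does not require a vanishing learning rate. Parts 2 and 3 give quantitative versions of two predictions of Ref. [1]: alignment improves with model size, and with the information carried by the modality.

### 5.2 Contrastive Learning and Pointwise Mutual Information

Ref. [1] proposes a specific Platonic kernel, the pointwise mutual information (PMI) of co-occurring events. Let positive pairs $(z_A,z_B)$ have equal marginals $\mu$ and density $\exp(\mathrm{PMI})$ with respect to $\mu\otimes\mu$. As in Ref. [1], we take the kernel to be representable after a shift:

$$\mathrm{PMI}(z,z')+\beta=\varphi(z)\cdot\varphi(z'),$$

where $\varphi$ is bounded, takes values in $\mathbb R^{k_0}$, and has $\mathbb E\varphi\varphi^\top\succ0$.

A fair bit $y$ decides whether $(z_A,z_B)$ is a positive pair or an independent pair. Two arbitrary channels, with independent randomness, produce $x_A$ from $z_A$ and $x_B$ from $z_B$. Each view determines its latent state. Two untied encoders, with depths at least three and $k\ge k_0$, predict $y$ with the logistic loss and the logit $e_A\cdot e_B-\beta$. We define $F_T$ and $\xi$-optimality as before, over the parameters of both encoders.

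The loss is invariant under $(e_A,e_B)\mapsto(Ge_A,G^{-\top}e_B)$. It therefore does not determine the geometry within either modality.

**Theorem 5** (Selection of the PMI Kernel). *There are $c,C>0$, depending only on $\mu$ and $\varphi$, such that whenever $T+\xi\le c$, every $\xi$-optimal pair satisfies, for a single isometry $R$,*

$$\mathbb E|e_A-R\varphi(z_A)|^2+\mathbb E|e_B-R\varphi(z_B)|^2\le C(T+\xi).$$

In the limit, both encoders assign the same vector to the same event. The kernel within each modality is $\mathrm{PMI}+\beta$, although the loss never compares two inputs of the same modality.

### 5.3 The Limits of Universality

In a linear network every hidden layer is Platonic [2]. That part of the linear theory does not carry over. Measure alignment by

$$\mathrm{Al}(h,h')=\frac{\|\mathbb E\,hh'^\top\|_*}{\sqrt{\mathbb E|h|^2\,\mathbb E|h'|^2}},$$

where $\|\cdot\|_*$ is the nuclear norm. This equals one when $h$ and $h'$ agree up to scale and rotation.

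**Theorem 6** (Nonuniversal Layers). *Let $D\ge3$ and $k\ge\dim\mathcal V$.*

1. *Suppose $f_*\ne0$ almost surely and the law of $f_*/|f_*|$ has no atoms. Along any sequence of $\xi$-optimal networks with $T+\xi\to0$, we have $\mathrm{Al}(h_D,h')\to0$ for every fixed nonzero, square-integrable, finite-dimensional representation $h'$.*
2. *Suppose $\mathbb E|x|^2<\infty$, and let $h_1',\dots,h_{D-1}'$ be nonzero hidden layers of any ReLU network on $x$. For all $T,\xi>0$, there are $\xi$-optimal networks with $\mathrm{Al}(h_l,h_l')$ arbitrarily close to one for all $l<D$.*

Part 1 applies to $h'=e_*$ and to every layer of any fixed network. The cause is that each neuron of the last ReLU layer specializes to a narrow cone of predictions, so the effective dimension of that layer diverges.

## 6 Conclusion

Entropic forces can select a common representation in nonlinear networks trained on nonlinearly related data. A deep and wide encoder makes the minimal entropy independent of the modality, and the remaining entropy fixes the embedding up to rotation. For the embedding layer, this answers the question of Ref. [3] affirmatively.

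The theory has several limitations. It concerns the first-order entropic loss over the population, and SGD on ReLU networks can retain a dependence on its initialization [17]. The proofs use noisy labels, trainable biases in the ReLU layers, and a linear embedding and readout without biases. The networks of Lemma 1 have large weights, and their width is exponential in the input dimension. The main question left open is how closely SGD approaches $S_*$. By Theorem 2, any bound on that gap and on the excess risk is also a bound on misalignment.

## A Theory

The positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Lemma 1

Let $J_l$ be the Jacobian of $e$ in the preactivations of layer $l$. Backpropagation gives

$$\Theta=|h_D|^2I+\sum_{l=1}^D(1+|h_{l-1}|^2)J_lJ_l^\top. \tag{3}$$

Since $J_Dh_D=e$, we have $(v\cdot e)^2\le|h_D|^2|J_D^\top v|^2$ for all $v$. This proves part 1. We now prove part 2.

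**Grids.** Choose an integer $\varrho$ such that $g$ vanishes outside $[-\varrho+1,\varrho-1]^d$. Put $\mathcal K=[-\varrho,\varrho]^d$ and

$$N=m^6,\qquad\lambda=m^{-11/2},\qquad H=m^{-1/2}.$$

For $p=(i,j)$ with $1\le i\le d$ and $j\in\mathbb Z$, let $u_p(x)=mNx_i-j$. Call $\{u_p=0\}$ a *wall*, and assign it to grid $j\bmod N$. Each of the $N$ grids cuts space into open cubes of side $1/m$.

Keep the $O(m^7)$ walls that meet $\mathcal K$ and the $O(m^{d+6})$ cubes contained in $\mathcal K$. The function $g$ vanishes on every other cube. For a kept cube $\mathcal C$, let $g_{\mathcal C},t_{\mathcal C}$ be the values of $g,t$ at its center. For each of its $2d$ walls, choose the sign $s_{\mathcal C,p}$ so that $s_{\mathcal C,p}u_p<0$ on $\mathcal C$.

**Network.** Layer 1 has the units $\lambda\sigma(\pm u_p)$ for each kept wall. Each layer $2\le l\le D-1$ has, for each kept wall,

$$\text{two gates }\ m^{-11}\sigma(\pm u_p)\qquad\text{and one shutter }\ H\sigma(D+1-l-|u_p|).$$

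Layer 2 obtains $u_p$ and $|u_p|$ from the difference and the sum of the two first-layer units. In later layers, the preactivation of a gate is a difference of the two previous gates. The preactivation of a shutter is the previous shutter minus $H$.

Layer $D$ has one unit $\sqrt{t_{\mathcal C}/N}\,\chi_{\mathcal C}$ for each kept cube, where

$$\chi_{\mathcal C}=\sigma\Big(1-\sum_{p\text{ wall of }\mathcal C}\big[\sigma(2-|u_p|)+\sigma(s_{\mathcal C,p}u_p)\big]\Big). \tag{4}$$

The corresponding column of $W$ is $g_{\mathcal C}/\sqrt{Nt_{\mathcal C}}$. Thus $e=N^{-1}\sum_{\mathcal C}\chi_{\mathcal C}g_{\mathcal C}$, and the width is $O(m^{d+6})$.

**Output.** If $s_{\mathcal C,p}u_p\ge0$ for some wall of $\mathcal C$, the corresponding bracket in (4) is at least $2$. The unit for $\mathcal C$ therefore has strictly negative preactivation outside $\mathcal C$. In particular, each grid has at most one unit with nonnegative preactivation.

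Fix $x$. At most $5d$ walls have $|u_p(x)|\le2$. In each grid with no such wall, $x$ lies in a cube $\mathcal C$. Either this cube is kept and $\chi_{\mathcal C}(x)=1$, or $g(x)=0$. Hence

$$|e(x)-g(x)|\le\omega(\sqrt d/m)+10d\sup|g|/N .$$

**Jacobians.** At most $N$ cubes contain $x$, so

$$|h_D|^2I+J_DJ_D^\top\preceq\frac1N\sum_{\mathcal C\ni x}\Gamma(g_{\mathcal C},t_{\mathcal C})\preceq\Gamma(g(x),t(x))+\omega(\sqrt d/m)I .$$

The first inequality also gives $\|J_D\|_{\rm op}\le C$. It remains to show that the other terms of (3) are $O(1/m)$. Outside $\mathcal K$ they vanish.

On $\mathcal K$ we have $\sum_pu_p^2\le Cm^{21}$, and only $O(1)$ shutters are nonzero. Therefore

$$|h_1|^2\le Cm^{10},\qquad|h_l|^2\le C/m\quad(2\le l\le D-1). \tag{5}$$

Every gate has a zero column in $J_l$. Indeed, if a gate of layer $D-1$ has nonnegative preactivation, every unit it feeds has strictly negative preactivation. Earlier gates feed only gates.

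A shutter has a nonzero column only if $|u_p|\le2$. It influences the cubes of a single grid, so its column has norm at most $\sup|g|/(NH)$. The two first-layer units of that wall then have columns of norm at most $\sup|g|/(N\lambda)$, and all other first-layer columns vanish. Thus

$$\|J_1\|_F^2\le C/m,\qquad\|J_l\|_F^2\le Cm^{-11}\quad(2\le l\le D-1).$$

Combining these bounds with (5), the term $|h_{D-1}|^2J_DJ_D^\top$ and all terms of (3) with $l<D$ are $O(1/m)$. ∎

### A.2 Proof of Theorem 1

By (2) and Lemma 1(1),

$$\mathbb E\big[\ell+T|\nabla_\theta\ell|^2\mid x\big]\ge\Phi(U,e(x),|h_D(x)|^2;z)$$

when $h_D\ne0$. When $h_D=0$ we have $e=0$, and we let $t\downarrow0$. This proves the lower bound.

For the upper bound we use a consequence of Lemma 1(2). If $g$ and $\log t$ are bounded measurable functions of $x$, there are encoders such that

$$e_n\to g,\qquad\Theta_n\preceq\Gamma_n\to\Gamma(g,t)\qquad\text{almost surely, with }e_n,\Gamma_n\text{ uniformly bounded.} \tag{6}$$

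To see this, approximate $g$ and $\log t$ almost surely by uniformly bounded continuous functions of compact support. Apply the lemma to the $n$-th approximation, choosing $m$ so that $\delta_m\le1/n$.

Now fix $U$ and a dense sequence $(e^i,t^i)$ in $\mathbb R^k\times(0,\infty)$. The function $\Phi$ is nonnegative, continuous in $(e,t)$ and integrable in $z$. Hence $\mathbb E\min_{i\le n}\Phi(U,e^i,t^i;z)$ decreases to $\mathbb E\inf_{e,t}\Phi$.

For each $n$, the first minimizing index defines finitely valued measurable functions $g,t$ of $z$, and hence of $x$. Apply (6) to them. Equation (2) and dominated convergence, with dominating function $C(1+|y|^2)$, give $F_T^*\le\mathbb E\,\Phi(U,g,t;z)$. Let $n\to\infty$ and take the infimum over $U$. ∎

### A.3 Proof of Lemma 2

We have $M\succ0$ on $\mathcal V$ and $\mathbb Ea>0$. So $\Psi(P)\to\infty$ when an eigenvalue of $P$ tends to $0$ or $\infty$, and a minimizer $P_*$ exists. Put $q_*=\sqrt{\mathrm{Tr}(P_*\Sigma)}$. The first-order condition reads

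$$Q:=\mathbb E[\tau e_*e_*^\top]=\mathbb E\big[(a/q_*)\,P_*^{1/2}\Sigma P_*^{1/2}\big].$$

Taking traces gives $\mathrm{Tr}\,Q=\mathbb E[aq_*]$ and $S_*=3\,\mathrm{Tr}\,Q$.

For $Y\succ0$ on $\mathcal V$, Cauchy–Schwarz against the unit matrix $\Sigma^{1/2}P_*^{1/2}/q_*$ gives

$$\mathbb E\big[a\,\|\Sigma^{1/2}P_*^{1/2}Y^{-1}\|_F\big]\ge\mathrm{Tr}(QY^{-1}). \tag{7}$$

For $s>0$ and $0\le\alpha\le1$, we also have

$$s^2+\frac{2\alpha}s=(s-1)^2+2\Big(s+\frac\alpha s\Big)-1\ge(s-1)^2+3-4(1-\alpha). \tag{8}$$

Any $P$ can be written as $P_*^{1/2}Y^{-2}P_*^{1/2}$. Applying (7), and (8) with $\alpha=1$, gives

$$\Psi(P)\ge\mathrm{Tr}\,Q(Y^2+2Y^{-1})\ge S_*+\mathrm{Tr}\,Q(Y-I)^2. \tag{9}$$

Since $Q\succ0$, the minimizer is unique. ∎

### A.4 Proof of Theorem 2

Put $\epsilon=\mathbb E[(1+|f_*|)|f-f_*|]$. For $\mathcal E\le1$ we have $\epsilon\le C\sqrt{\mathcal E}$. In regression this is Cauchy–Schwarz. In classification, $f_*$ is bounded and the conditional excess loss is at least $c\min(|f-f_*|^2,|f-f_*|)$, by strong convexity near $f_*$ and convexity along rays. The bound follows.

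**Eliminating the encoder.** Write $h=h_D$, with coordinates $h^j$. Let $v_j$ be the $j$-th column of $UW$, so that $f=\sum_jh^jv_j$. Put $q=\|\Sigma^{1/2}U\|_F$ and $\langle u,v\rangle_\Sigma=u^\top\Sigma v$. Choose a measurable $\nu(z)\in\mathcal Y$ with $|\nu|_\Sigma=1$ and $f_*=a\nu$.

Keep only the gradients in $U$, $W$ and $b_D$, and use (1). This gives

$$S\ge\mathbb E\Big[\tau|e|^2+q^2|h|^2+\sum_{j:h^j>0}|v_j|_\Sigma^2\Big]=\mathbb E\big[\tau|e|^2+2q\langle f,\nu\rangle_\Sigma\big]+\mathcal M, \tag{10}$$

where

$$\mathcal M=\mathbb E\sum_{j:h^j>0}|v_j-qh^j\nu|_\Sigma^2\ge0 .$$

We have $\langle f,\nu\rangle_\Sigma\ge a-|f-f_*|_\Sigma$, $c\|U\|_F\le q\le C\|U\|_F$ and $\mathbb Ea>0$. Therefore

$$S\ge\mathbb E[\tau|e|^2]+2(1-C\epsilon)\,\mathbb E[aq]+\mathcal M. \tag{11}$$

**Finding the isometry.** Let $G=\mathbb E[\tau ee_*^\top]Q^{-1}$ and $e_\perp=e-Ge_*$. Then $\mathbb E[\tau e_\perp e_*^\top]=0$, and

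$$UG=\mathbb E[\tau fe_*^\top]Q^{-1}=P_*^{1/2}+\Xi,\qquad\|\Xi\|\le C\epsilon .$$

For small $\epsilon$, the map $G$ is therefore injective. Write its polar decomposition as $G=RY$, with $R$ an isometry and $Y\succ0$. Orthogonality gives

$$\mathbb E[\tau|e|^2]=\mathbb E[\tau|e_\perp|^2]+\mathrm{Tr}\,QY^2,$$

$$\mathbb E[\tau|e-Re_*|^2]=\mathbb E[\tau|e_\perp|^2]+\mathrm{Tr}\,Q(Y-I)^2 .$$

Moreover, $UR=(P_*^{1/2}+\Xi)Y^{-1}$ and $\|Y^{-1}\|_F\le C\|\Sigma^{1/2}P_*^{1/2}Y^{-1}\|_F$. Hence

$$q\ge\|\Sigma^{1/2}UR\|_F\ge(1-C\epsilon)\|\Sigma^{1/2}P_*^{1/2}Y^{-1}\|_F .$$

Substitute this into (11) and use (7). With $\alpha=1-C\epsilon\in[0,1]$, we obtain

$$S\ge\mathbb E[\tau|e_\perp|^2]+\mathrm{Tr}\,Q(Y^2+2\alpha Y^{-1})+\mathcal M .$$

Applying (8) to the eigenvalues of $Y$ yields

$$\mathbb E[\tau|e-Re_*|^2]+\mathcal M\le S-S_*+C\sqrt{\mathcal E}, \tag{12}$$

which proves the theorem. ∎

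### A.5 Proof of Theorem 3

In Theorem 1, take $U=P_*^{1/2}R^\top$ for any isometry $R$, together with $e=Re_*$ and $t\downarrow a/q_*$. This gives $F_T^*\le L_*+TS_*$. Every $\xi$-optimal network thus satisfies

$$\mathcal E/T+S\le S_*+\xi. \tag{13}$$

In particular $\mathcal E\le CT$, so (12) applies when $T+\xi$ is small. It gives

$$\mathbb E[\tau|e-Re_*|^2]+\mathcal M\le\xi+C\sqrt{\mathcal E}-\mathcal E/T\le\xi+C^2T/4. \tag{14}$$

Since $\tau\ge c$, this is the first claim. The second follows from

$$e_A-R_AR_B^\top e_B=(e_A-R_Ae_*)-R_AR_B^\top(e_B-R_Be_*).\qquad∎$$

**Minibatches.** The minibatch entropic loss equals $F_T+\frac\eta4(1-|\mathcal B|^{-1})|\mathbb E\nabla_\theta\ell|^2$. We have $\mathbb E|\pi(f)-\pi(f_*)|^2\le2\mathcal E$, by Pinsker's inequality in classification. Together with (1) and Cauchy–Schwarz, this gives $|\mathbb E\nabla_\theta\ell|^2\le CS\mathcal E$.

Letting $T,\xi\to0$ in (13) produces networks with $\mathcal E\to0$ and $\limsup S\le S_*$. So the minibatch infimum is also at most $L_*+TS_*$. The added term is nonnegative, so $\xi$-optimal networks again satisfy (13), which is all that the proof used.

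**The readout.** We will also need the fact that

$$UU^\top\to P_*\qquad\text{as }T+\xi\to0, \tag{15}$$

uniformly over $\xi$-optimal networks. By (14), $Y\to I$. Hence $UR\to P_*^{1/2}$ and $\mathbb E[\tau|e|^2]\to\mathrm{Tr}\,Q$. Then (11) and (13) give $\mathbb E[aq]\le\mathbb E[aq_*]+o(1)$. On the other hand,

$$q^2=\|\Sigma^{1/2}UR\|_F^2+\|\Sigma^{1/2}U(I-RR^\top)\|_F^2,$$

and the first term tends uniformly to $q_*^2$. It follows that $U(I-RR^\top)\to0$, which proves (15).

### A.6 Proof of Theorem 4

**Part 1.** Let $\Lambda(f;z)$ be the conditional excess loss, and define

$$\psi(P,f;z)=f^\top P^{-1}f\ \mathrm{Tr}\,\Sigma_f+2\sqrt{\mathrm{Tr}(P\Sigma_f)\,f^\top\Sigma_ff},$$

$$\Psi_T(P)=\mathbb E\min_{f\in\mathcal Y}\big[\Lambda/T+\psi\big].$$

The function $\Psi$ is smooth. By (9), it is strongly convex on a small closed ball $\mathcal N$ around $P_*$. Fix $0<\rho<\frac12\inf|f_*|$.

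For $P\in\mathcal N$ and $|f-f_*|\le\rho$, the function $\Lambda$ is strongly convex in $f$, and $\psi$ has bounded derivatives up to order three. For $|f-f_*|\ge\rho$, we have $\Lambda/T+\psi\ge c/T+c|f|^2$. These bounds are uniform in $z$.

For small $T$, the inner problem therefore has a unique minimizer $f_T(P,z)=f_*+O(T)$. Its objective exceeds its minimum by at least $c|f-f_T|^2$. The implicit function theorem gives $\partial_Pf_T=O(T)$. Since $\nabla\Psi_T=\mathbb E\,\partial_P\psi(P,f_T;z)$, we obtain $\nabla^2\Psi_T=\nabla^2\Psi+O(T)$.

Thus $\Psi_T$ is strongly convex on $\mathcal N$, uniformly for small $T$. Let $P_T$ be its minimizer there, and set $e_T=P_T^{-1/2}f_T(P_T,z)$.

Now take a $\xi$-optimal network. By (15), $P=UU^\top\in\mathcal N$. Write $U=P^{1/2}R^\top$ with $R$ an isometry, so that $e=RP^{-1/2}f+e_0$ with $e_0\in\ker U$. Equation (2) and Lemma 1(1) give

$$(F_T-L_*)/T\ge\mathbb E[\Lambda/T+\psi]+\mathbb E[\tau|e_0|^2].$$

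Theorem 1 gives $(F_T^*-L_*)/T\le\Psi_T(P_T)$. Subtracting, we obtain

$$\xi\ge c\|P-P_T\|^2+c\,\mathbb E|f-f_T(P,z)|^2+c\,\mathbb E|e_0|^2 .$$

This implies $\mathbb E|e-Re_T|^2\le C\xi$.

**Part 2.** Fix an isometry $R$. The functions $g=Re_*$ and $t_*=a/q_*$ are Lipschitz in $x$, and $t_*\ge c_0|g|$ for some $c_0>0$. Extend both to compactly supported Lipschitz functions on $\mathbb R^d$, and put $t=\max(t_*,c_0|g|)+1/m$.

The map $\Gamma$ is Lipschitz on the convex cone $\{t>0,\ t\ge c_0|e|\}$. Lemma 1 therefore applies with $\delta_m\le C/m$. With $U=P_*^{1/2}R^\top$ we have $|f-f_*|\le C/m$. Equations (1) and (2) then give

$$\mathcal E\le C/m^2,\qquad S\le\mathbb E[\tau|e_*|^2+tq_*^2+a^2/t]+C/m\le S_*+C/m .$$

Width $n$ permits $m\ge c/T$. Every network in the statement thus satisfies (13) with $\xi=CT$, and (14) applies.

**Part 3.** Let $p_z$ and $p_x=\mathbb E[p_z\mid x]$ be the class probabilities given $z$ and given $x$. They obey the same lower bound. The vector $x$ is a view for the task whose latent state is $p_x$. We mark the objects of that task with primes.

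Since $\iota=\mathbb E\,\mathrm{KL}(p_z\|p_x)$, Pinsker's inequality gives $\mathbb E|p_z-p_x|^2\le2\iota$. The quantities $f_*,\Sigma,\tau,a$ are Lipschitz functions of the class probabilities. For small $\iota$, it follows that $M'\succeq cI$ on $\mathcal Y$, and that $P_*,P_*'$ lie in a fixed compact convex set of positive definite operators. On this set, $\|\nabla(\Psi-\Psi')\|\le C\sqrt\iota$. By (9) and the optimality of $P_*'$,

$$c\|P_*'-P_*\|^2\le\Psi(P_*')-\Psi(P_*)\le(\Psi-\Psi')(P_*')-(\Psi-\Psi')(P_*)\le C\sqrt\iota\,\|P_*'-P_*\| .$$

Hence $\mathbb E|e_*'-e_*|^2\le C\iota$.

Finally, apply Theorem 3 to the primed task. Its constants are uniform in the view, because in classification the preceding proofs use only $K$ and lower bounds on the class probabilities and on $M$. ∎

### A.7 Proof of Theorem 5

Put $\kappa(z,z')=\varphi(z)\cdot\varphi(z')$, and let $\bar{\mathbb E}$ denote expectation over independent $x_A,x_B$. The training pairs have density $(1+\exp\mathrm{PMI})/2$ under this product law, and the optimal logit is $\mathrm{PMI}$.

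Multiplying this density by the conditional variance of $y$ gives the weight $w=\frac12\mathrm{sigmoid}(\mathrm{PMI})$. It is symmetric and bounded away from zero. As in (1),

$$S\ge\bar{\mathbb E}\big[w\,(e_B^\top\Theta_Ae_B+e_A^\top\Theta_Be_A)\big], \tag{16}$$

with equality when the logit is optimal.

For a function $u$ of a view with latent state $z'$, set $\|u\|_z^2=\mathbb E[w(z,z')|u|^2]$. These norms are uniformly equivalent to the $L^2$ norm. In this proof, define

$$a(z)=\|\kappa(z,\cdot)\|_z,\qquad q(z)=\|\varphi\|_z,$$

$$\lambda(z')=\mathbb E_z\big[w(z,z')a(z)/q(z)\big],\qquad Q=\mathbb E[\lambda\varphi\varphi^\top].$$

Then $c|\varphi|\le a\le C|\varphi|$, both $q$ and $\lambda$ lie in $[c,C]$, and $\mathrm{Tr}\,Q=\mathbb E[aq]$.

**Upper bound.** Apply (6) to both encoders, with $g=R\varphi$ for a fixed isometry and $t=a/q+\delta$. Bounded convergence gives $\mathcal E\to0$ and

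$$\limsup S\le2\,\mathbb E[tq^2+a^2/t]\le4\,\mathrm{Tr}\,Q+C\delta .$$

Let $\delta\downarrow0$. Every $\xi$-optimal pair then satisfies

$$\mathcal E/T+S\le4\,\mathrm{Tr}\,Q+\xi. \tag{17}$$

As in Section A.4, $\epsilon:=\bar{\mathbb E}|e_A\cdot e_B-\kappa|\le C\sqrt{\mathcal E}\le C\sqrt T$.

**Lower bound.** Fix $x_A$, with latent state $z$. By Lemma 1(1), the first term of (16), averaged over $x_B$, is at least $2\|e_B\|_z\,\|e_A(x_A)\cdot e_B\|_z$. If $a(z)>0$, testing against the uniformly bounded unit vector $\kappa(z,\cdot)/a(z)$ gives

$$\|e_A(x_A)\cdot e_B\|_z\ge a(z)-C\,\mathbb E_{x_B}|e_A\cdot e_B-\kappa| .$$

This is trivial if $a(z)=0$. Treating the second term of (16) in the same way, we obtain

$$S\ge2(1-C\epsilon)\,\mathbb E_z\big[a\,(\|e_A\|_z+\|e_B\|_z)\big]. \tag{18}$$

In particular, both embeddings are bounded in $L^2$.

For $i\in\{A,B\}$, put $G_i=\mathbb E[\lambda e_i\varphi^\top]Q^{-1}$. These maps are bounded, and

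$$G_A^\top G_B=Q^{-1}\,\bar{\mathbb E}\big[\lambda(z_A)\lambda(z_B)(e_A\cdot e_B)\,\varphi(z_A)\varphi(z_B)^\top\big]\,Q^{-1}=I+O(\epsilon).$$

Write $G_B=RY$ in polar form. Then $Y$ and $Y^{-1}$ are bounded, and $R^\top G_A=Y^{-1}+O(\epsilon)$. Define

$$d_i(z)=\|e_i\|_z-\langle e_i,R\varphi\rangle_z/q(z)\ge0 .$$

The definition of $\lambda$ gives $\mathbb E[a\|e_i\|_z]=\mathbb E[ad_i]+\mathrm{Tr}(R^\top G_iQ)$. So (18) yields $S\ge4\,\mathrm{Tr}\,Q+2\Delta-C\epsilon$, where

$$\Delta=\mathrm{Tr}\,Q(Y+Y^{-1}-2I)+\mathbb E[a(d_A+d_B)] .$$

Both summands are nonnegative. By (17),

$$2\Delta\le\xi+C\sqrt{\mathcal E}-\mathcal E/T\le\xi+CT .$$

**Alignment.** The first summand gives $\|Y-I\|^2\le C\Delta$. Hence $R^\top G_i=I+O(\sqrt\Delta+\epsilon)$ for both encoders.

The second summand gives a state $z$ with $d_A(z)+d_B(z)\le C\Delta$. With $s_i=\|e_i\|_z/q(z)$, we have

$$\|e_i-s_iR\varphi\|_z^2=2\|e_i\|_z\,d_i(z)\le C\Delta .$$

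This implies $R^\top G_i=s_iI+O(\sqrt\Delta)$, and so $s_i=1+O(\sqrt\Delta+\epsilon)$. Consequently,

$$\mathbb E|e_i-R\varphi|^2\le C(\Delta+\epsilon^2)\le C(T+\xi).\qquad∎$$

### A.8 Proof of Theorem 6

**Part 1.** We use the notation of Section A.4. By (14) and (15), $\mathcal M\to0$ and $q\to q_*$ uniformly. By (10) and (13), $\mathbb E|h|^2\le C$. The identity

$$q|h|^2-\langle f,\nu\rangle_\Sigma=\sum_jh^j\langle qh^j\nu-v_j,\nu\rangle_\Sigma$$

and Cauchy–Schwarz show that $|h|^2\to t_*=a/q_*$ in $L^1$.

Let a hat denote Euclidean normalization, with $\hat0$ any unit vector. The inequality $|u|\,|\hat u-\hat v|\le2|u-v|$, applied to $u=qh^j\nu$ and $v=v_j$, gives

$$\mathbb E\sum_j(h^j)^2|\hat f_*-\hat v_j|^2\le C\mathcal M\to0 .$$

Fix $\rho>0$, and let $\bar h$ retain only the coordinates of $h$ with $|\hat f_*-\hat v_j|\le\rho$. Then $\mathbb E|h-\bar h|^2\to0$. For an independent copy $(\tilde x,\tilde z)$,

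$$\|\mathbb E\bar h\bar h^\top\|_F^2=\mathbb E\big(\bar h(x)\cdot\bar h(\tilde x)\big)^2\le\mathbb E\big[|h(x)|^2|h(\tilde x)|^2\,\mathbf 1\{|\hat f_*(z)-\hat f_*(\tilde z)|\le2\rho\}\big].$$

The right-hand side converges to the same expression with $t_*$ in place of $|h|^2$. That limit tends to zero with $\rho$, because $\hat f_*$ has no atoms. Hence $\|\mathbb Ehh^\top\|_{\rm op}\to0$.

If $h'$ has dimension $n'$, then

$$\|\mathbb Ehh'^\top\|_*^2\le n'\,\|\mathbb Ehh^\top\|_{\rm op}\,\mathbb E|h'|^2\to0 .$$

Since $\mathbb E|h|^2\to\mathbb Et_*>0$, the alignment tends to zero.

**Part 2.** We add neurons that do not affect the output, a device also used in Ref. [13]. In the network of Lemma 1(2), append the units $m^{21/4}h_1'$ to layer 1, and the units $m^{-1/4}h_l'$ to each layer $2\le l<D$. By homogeneity, they can be computed without any connection to the original units. Their columns in $J_l$ therefore vanish.

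The bounds in (5) become $Cm^{21/2}$ and $Cm^{-1/2}$. Lemma 1(2) then holds with $C/\sqrt m$ in place of $C/m$. The proof of Theorem 1 thus produces $\xi$-optimal networks of this form for all large $m$.

Since $\mathbb E|x|^2<\infty$, the original units obey (5) in expectation. Their share of $\mathbb E|h_l|^2$ is $O(m^{-1/2})$, so $\mathrm{Al}(h_l,h_l')\to1$ for every $l<D$. ∎
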